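\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\title{\textbf{Causal Discovery in Multivariate Extremes via Higher-Order Tail Asymmetry}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a heavy-tailed system, an extreme at one node forces extremes downstream but not upstream. Li and Castro-Camilo used this asymmetry to identify causal structure in max-linear models and left general monotone homogeneous mechanisms open. For such mechanisms the usual tail limit does not determine the edges. We show that joint exceedances of higher order do. With unknown mechanisms and any number of latent variables, the upper tail of the copula identifies the minimal graph along which observed shocks propagate. If at most $r$ parents need to act together, a polynomial-time algorithm recovers this graph from the $k$ top ranks of each of the $p$ margins, without a candidate skeleton or a proxy. For $r\ge2$ and sample size $n$, the required $k$ has order $n^{1-1/r}(\log p)^{1/r}$. Our upper and lower bounds agree up to an absolute constant, including their dependence on the signal parameters. For $r=1$, which covers max-linear models, $k$ of order $\log p$ suffices.
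\end{abstract}

\noindent\textit{Keywords:} Hidden regular variation, Latent confounding, Minimax structure learning.

\section{Introduction}

A flood at a confluence may be caused by one tributary, or it may occur only when several are high together. Anyone planning an intervention needs to know which variables act directly on which. The way in which the causes combine is seldom known, however, and some of them are never recorded. It is therefore natural to ask whether the largest observations determine the causal graph without a parametric mechanism, and how many of them are needed.

Undirected models of tail dependence go back to \citet{EH}. Directed work falls mainly into two lines. The \emph{parametric line} fixes the mechanism. Recursive max-linear models have a minimum directed acyclic graph, or DAG \citep{GK}, which can be estimated from minimum ratios \citep{GKL,BK}, and \citet{KDK} study these models with hidden nodes. Causal tail coefficients give causal orders in linear models \citep{Gnecco} and confidence statements about ancestry \citep{BuK}. The \emph{nonparametric line} allows general homogeneous mechanisms. Here \citet{RB} identify the ancestral relation and \citet{Routh} estimates it consistently, but neither recovers the edges. Related models defined on the tail limit itself are developed by \citet{EGR} and \citet{BFW}.

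Our starting point is the work of \citet{LCa}. They prove that, in a two-node max-linear model, the forward tail prediction risk vanishes while the backward risk does not. For larger graphs they prove consistency of a global score minimizer under assumed risk separation. Their revision \citep{LCb} derives the separation for max-linear models without latent confounding, given a candidate family containing the skeleton and conditions on source weights and tail approximation. General mechanisms, latent variables and an efficient algorithm with a guarantee all remain outside these results.

General mechanisms raise an obstacle that the single big jump principle cannot overcome. Let $X_l=\max(X_0,\epsilon_l)$ for $l=1,2$, and compare
\[
X_3=\max\{X_1,X_2,2X_0,\epsilon_3\}
\qquad\text{with}\qquad
X_3=\max\{X_1,X_2,2\min(X_1,X_2),\epsilon_3\}.
\]
The two systems respond identically to every single shock, so they have the same tail limit. Only the first has the edge $0\to3$. They differ in the tail when $\epsilon_1$ and $\epsilon_2$ are large together. We therefore study rules that predict an exceedance at one node from simultaneous exceedances at $r$ others. At threshold $u$, a rule that the mechanisms enforce never fails, whereas a rule that asks for more fails with probability at least of order $u^{-r}$. We call this \emph{higher-order tail asymmetry}. The scale $u^{-r}$ for $r$ jumps is familiar from hidden regular variation \citep{LRR}.

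The paper has three main results. First, higher-order asymmetry identifies the parent sets for all monotone homogeneous mechanisms, in the presence of arbitrary latent nodes and with no separation assumption. Second, a rank-based algorithm recovers the graph in high dimensions and in polynomial time. Third, for $r\ge2$ the number of extremes that it needs is optimal up to an absolute constant. We also find the exact growth of the backward risk in Theorem~1 of \citet{LCa}. Our graph results use a different risk and a different algorithm from theirs, and we make no claim about their greedy search.

Section~\ref{sec:id} treats identifiability, Section~\ref{sec:meth} describes the estimator, Section~\ref{sec:theory} gives the upper and lower bounds, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Identifiability via Higher-Order Tail Asymmetry}\label{sec:id}

\subsection{Extremal SEMs with Latent Nodes and Tail Prediction Risk}

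Consider a DAG on a finite set $W$. The nodes in $V=\{1,\dots,p\}\subseteq W$ are observed. The remaining nodes are latent and may lie anywhere in the graph.

\begin{assumption}[Recursive extremal SEM]\label{a:sem}
For $j\in W$,
\[
X_j=f_j\bigl(\{X_i:i\in\pa(j)\},\epsilon_j\bigr),
\]
where (i) $f_j$ is non-negative, continuous, non-decreasing and homogeneous of order one on the closed orthant, with $f_j(0,1)>0$; (ii) the $\epsilon_h\ge0$ are independent and $\PP(\epsilon_h>x)\sim\bar H(x)$ for a survival function $\bar H$ that is regularly varying with index $-\alpha<0$; (iii) the distribution functions $F_j$ of the observed variables are continuous.
\end{assumption}

Unequal tail constants can be absorbed into the $f_j$. The class includes the additive-noise model of \citet{LCa} with continuous mechanisms and tail-equivalent innovations. Sums, maxima, norms, minima and geometric means may be mixed freely. Unlike \citet{Routh}, we do not require $f_j$ to vanish only at the origin.

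Solving the equations gives $X_j=\Psi_j(\epsilon)$, with $\Psi_j$ continuous, non-decreasing and homogeneous. Write $b_{hj}=\Psi_j(\one_h)$, where $\one_h$ is the $h$th unit vector. Raising all variables to the power $\alpha$ and rescaling the observed ones preserves Assumption~\ref{a:sem} and all ranks. We therefore work throughout on the standard scale
\[
\alpha=1,\qquad \sum_{h\in W}b_{hj}=1\quad(j\in V).
\]
Then $b_{jj}=f_j(0,1)$ is the share of the extremes at $j$ that originate there.

Vector inequalities are coordinatewise. For $x\in[0,\infty)^V$, the vector $x_A$ is $x$ with the coordinates outside $A$ set to zero. A vector is $r$-sparse if it has at most $r$ non-zero coordinates. Let $Y_j=1/\{1-F_j(X_j)\}$.

\begin{definition}[Tail prediction risk]
Let $z\in[0,\infty)^V$ have non-empty support $A$, and let $j\notin A$ and $y>0$. The risk of predicting $Y_j>uy$ from $Y\ge uz$ is
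\[
R_{j\mid A}(u;z,y)=u^{|A|}\,\PP\bigl(Y_i\ge uz_i\text{ for all }i\in A,\ Y_j\le uy\bigr).
\]
\end{definition}

To describe this risk, hold the observed variables at $x\in[0,\infty)^V$ and compute the latent variables from their equations with zero innovations. Let $g_j(x)$ be the value of $f_j$ at the resulting parent values, with $\epsilon_j=0$. This is the mechanism at $j$ when the latent shocks are switched off. It depends only on the observed proper ancestors of $j$. Define the \emph{envelope} $\Phi$, recursively in causal order, and the cone $\C$ by
\begin{equation}\label{eq:phi}
\Phi_j(z)=\max\{z_j,\ g_j(\Phi(z))\},\qquad
\C=\{x\in[0,\infty)^V:x_j\ge g_j(x)\text{ for all }j\}.
\end{equation}
By induction in that order, $\Phi$ is continuous, non-decreasing and homogeneous, and $\Phi(z)$ is the least element of $\C$ above $z$.

\subsection{Asymptotic Identifiability}

\begin{theorem}[Higher-order tail asymmetry]\label{t:asym}
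Under Assumption~\ref{a:sem}:
\begin{enumerate}
\item[(a)] if $y<\Phi_j(z)$, then $R_{j\mid A}(u;z,y)=0$ for all large $u$;
\item[(b)] if $y>\Phi_j(z)$, then $\liminf_{u\to\infty}R_{j\mid A}(u;z,y)>0$.
\end{enumerate}
If $A$ contains no ancestor of $j$, then $\Phi_j(z)=0$, so (b) applies to every $y>0$.
\end{theorem}

The proof is in Appendix~\ref{app:asym}. Latent shocks can only raise the observed values, so they cannot break a rule in case (a). In case (b), the innovations of the nodes in $A$ can break the rule on their own. This is why no proxy is needed.

For a single predictor we can also evaluate the $\ell_1$ risk of \citet{LCa}. With $Z_j=\log(Y_j/u)$, it is
\[
R^\star_{j\mid i}(u)=\inf_{c,d\in\mathbb R}\mathbb E\bigl[\,|Z_j-\max(Z_i,c)-d|\ \big|\ Z_i>0\bigr].
\]

\begin{proposition}[Exact growth of the $\ell_1$ risk]\label{p:l1}
Suppose that Assumption~\ref{a:sem} holds and that every $f_h$ vanishes only at the origin. For distinct $i,j\in V$, put $\pi=\sum_{h:b_{hj}=0}b_{hi}$. Then
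\[
R^\star_{j\mid i}(u)/\log u\to\min(\pi,1-\pi).
\]
If $i$ is an ancestor of $j$, then $R^\star_{j\mid i}(u)\to\min_d\sum_{h:b_{hi}>0}b_{hi}\,|\log(b_{hj}/b_{hi})-d|<\infty$.
\end{proposition}

For $X_1=\epsilon_1$ and $X_2=\max(cX_1,\epsilon_2)$, this gives $R^\star_{2\mid1}(u)\to0$ and
\[
R^\star_{1\mid2}(u)\sim\frac{\min(1,c)}{1+c}\log u,
\]
in place of the lower bound $\log2/(1+c)$. The order $\log u$ was observed for a modified two-node risk by \citet{LCb}.

\subsection{Nodewise and Global Identifiability}

For $x\in\C$ and $j\notin A$ we have $\Phi(x_A)\le x$, and hence
\begin{equation}\label{eq:basic}
\Phi_j(x_A)=g_j(\Phi(x_A))\le g_j(x).
\end{equation}
Call $A\subseteq V\setminus\{j\}$ \emph{sufficient} for $j$ if equality holds for all $x\in\C$. Since $\Phi(x_A)$ agrees with $x$ on $A$, this means exactly that $g_j$, restricted to $\C$, is a function of $x_A$.

\begin{definition}[Interaction order]
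The model has order at most $r$ if, for every $j\in V$ and $x\in\C$, some $B\subseteq V\setminus\{j\}$ with $|B|\le r$ satisfies $\Phi_j(x_B)=g_j(x)$.
\end{definition}

The set $B$ may vary with $x$. The order is at most $r$ whenever each $g_j$ is a maximum of functions of at most $r$ of its arguments. Thus it never exceeds the largest number of variables on which a $g_j$ depends, and max-linear models have order at most one whatever their degrees.

\begin{theorem}[Nodewise identifiability]\label{t:node}
Let Assumption~\ref{a:sem} hold and fix $j\in V$.
\begin{enumerate}
\item[(a)] There is a unique set $\pa^*(j)$ such that $A\subseteq V\setminus\{j\}$ is sufficient if and only if $A\supseteq\pa^*(j)$. It consists of ancestors of $j$.
\item[(b)] If the order is at most $r$, then for every $x\in\C$ some $B\subseteq\pa^*(j)$ with $|B|\le r$ satisfies $\Phi_j(x_B)=g_j(x)$.
\item[(c)] In that case, $i\in\pa^*(j)$ if and only if some $r$-sparse $z$ with $z_j=0$ satisfies
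\begin{equation}\label{eq:crit}
\Phi_j(z)>\max_{B\subseteq V\setminus\{i,j\},\ |B|\le r}\Phi_j\bigl(\Phi(z)_B\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) says that omitting a parent worsens the envelope and that adding other variables never improves it. These are the counterparts of the two separation assumptions of \citet{LCa}, and here they hold over all subsets of $V\setminus\{j\}$. The uniqueness is a continuous analogue of the unique irredundant prime representation of an acyclic Horn theory \citep{HK}. Let $\G^*$ be the DAG with parent sets $\pa^*(j)$.

\begin{corollary}[Global identifiability]\label{c:glob}
Consider two models satisfying Assumption~\ref{a:sem}, possibly with different latent nodes. If $(\max(Y_j,u_0))_{j\in V}$ has the same law in both for some $u_0$, then they have the same $\G^*$. If both have order at most $r$, equality of the margins of dimension at most $r+1$ is enough.
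\end{corollary}

Both results are proved in Appendix~\ref{app:node}. If $g_j$ is strictly increasing in $x_i$ on the open orthant, then $i\in\pa^*(j)$, because $\C$ has interior points. So $\G^*$ is the full causal graph for positive linear, $\ell_q$ and geometric-mean mechanisms without latent nodes. More generally, suppose that there are no latent nodes and that each innovation enters through a sum or a maximum. Since $X\in\C$, the edges outside $\G^*$ can be deleted without changing $X$, and no method could detect them. For max-linear models, $\G^*$ is therefore the minimum DAG of \citet{GK}. Latent roots that enter as further terms of that sum or maximum leave $\G^*$ unchanged. An effect that operates only in combination with a latent shock is not part of $\G^*$.

\section{Methodology}\label{sec:meth}

\subsection{Envelope Estimation in the Tail Domain}

We observe $n$ independent copies of $(X_j)_{j\in V}$. Let $\hat Y_j^{(s)}$ be $k$ divided by the rank of observation $s$ in margin $j$, the largest value having rank one. Thus $k$ counts the extremes in each margin. Fix a range $\Lambda\ge1$ and a gap $\theta\in(0,1]$, and put
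\[
T=20\Lambda,\qquad \eta=\theta/40.
\]
For $z\ne0$ with support $A$, call observation $s$ \emph{eligible} for $(z,j)$ if $\hat Y_i^{(s)}\ge1$ for all $i\in A$ and $\hat Y_j^{(s)}\le T$. Define
\begin{equation}\label{eq:est}
\hat\Phi_j(z)=1\vee\min_{s\text{ eligible}}\ \bigl(\hat Y_j^{(s)}\vee1\bigr)\max_{i\in A}\frac{z_i}{\hat Y_i^{(s)}\wedge T},
\end{equation}
with $\min\emptyset=\infty$ and $\hat\Phi_j(0)=1$. This estimates $\Phi_j^+=1\vee\Phi_j$ and uses only the $k$ top ranks of each margin. It is a multivariate rank version of the minimum ratios of \citet{GKL} and \citet{Routh}, and a homogeneous version of the free disposal hull of \citet{DST}.

\subsection{The Proposed Algorithm}

The algorithm checks \eqref{eq:crit} on a grid. It selects an edge when the direct prediction is clearly stronger than every prediction relayed through other variables.

\begin{algo}[Envelope comparison]\label{alg}
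The inputs are the data and $k,r,\Lambda,\theta$.
\begin{enumerate}
\item List the non-zero $r$-sparse vectors $z$ whose non-zero entries lie in $\{1,e^\eta,e^{2\eta},\dots\}\cap[1,\Lambda]$.
\item For each $z$, compute $\hat x=\hat\Phi(z)$. Discard $z$ if some $\hat x_l>2\Lambda$.
\item Put $i\to j$ in $\hat G$ if some remaining $z$ with $z_i>0=z_j$ satisfies
\[
\hat x_j>e^{\theta/2}\max_{B\subseteq V\setminus\{i,j\},\ |B|\le r}\hat\Phi_j(\hat x_B).
\]
\end{enumerate}
\end{algo}

For fixed $r,\Lambda,\theta$ there are $O(p^{2r})$ pairs $(z,B)$. Evaluating \eqref{eq:est} for all $j$ costs $O(kp)$. The total cost, including sorting, is $O(pn\log n+kp^{2r+1})$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Exact Recovery in High Dimensions}

To let the graph grow, we need Assumption~\ref{a:sem} to hold uniformly.

\begin{assumption}[Uniform regularity]\label{a:reg}
There are $\rho\in(0,1]$, $K\ge1$, $\beta\in(0,1)$ and a non-decreasing $\omega:[0,1]\to[0,K]$ with $\omega(0+)=0$ such that, on the standard scale:
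\begin{enumerate}
\item[(i)] $b_{jj}\ge\rho$ for all $j\in V$;
\item[(ii)] for each $j\in V$ there are weights $\ell_{hj}\in[0,1]$ with $\sum_h\ell_{hj}^\beta\le K$ such that, writing $\|v\|_j=\max_h\ell_{hj}|v_h|$,
\[
|\Psi_j(v)-\Psi_j(v')|\le\omega(\|v-v'\|_j)\quad\text{for }v,v'\ge0\text{ with }\|v\|_j,\|v'\|_j\le1;
\]
\item[(iii)] $|\PP(\epsilon_h>x)/\bar H(x)-1|\le\omega(1/x)$ for all $h\in W$ and $x\ge1$.
\end{enumerate}
\end{assumption}

Every fixed model satisfies this assumption, with all $\ell_{hj}=1$, by uniform continuity. For max-linear models one can take $\ell_{hj}=b_{hj}$, so (ii) only requires $\sum_hb_{hj}^\beta$ to be bounded. No rate is imposed on $\omega$, and the number of latent nodes is unrestricted.

\begin{definition}[Visible edge]
The edge $i\to j$ is $(\Lambda,\theta)$-visible if some $x\in\C\cap[1,\Lambda]^V$ satisfies
\begin{equation}\label{eq:vis}
g_j(x)\ge e^\theta\,\Phi_j^+\bigl(x_{V\setminus\{i,j\}}\bigr).
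\end{equation}
\end{definition}

In words, withholding $i$ costs at least $\theta$ on the log scale at some configuration within a factor $\Lambda$ of the threshold. Every edge of $\G^*$ is visible for large $\Lambda$ and small $\theta$. Indeed, Theorem~\ref{t:node}(a) gives $x\in\C$ with $g_j(x)>\Phi_j(x_{V\setminus\{i,j\}})$, and $\Phi(x+\zeta\one)/\zeta$ then works for small $\zeta>0$, where $\one$ is the vector of ones.

The effective sample size turns out to be
\begin{equation}\label{eq:N}
N=n\,\theta^{r-1}\Bigl(\frac{\rho k}{\Lambda n}\Bigr)^r.
\end{equation}
Each of $r$ shocks contributes a factor $\rho k/(\Lambda n)$, and matching their $r-1$ ratios to precision $\theta$ contributes $\theta^{r-1}$.

\begin{theorem}[Exact recovery]\label{t:upper}
Let Assumptions~\ref{a:sem} and~\ref{a:reg} hold, and let the order be at most $r$, where $r\ge1$. There is a constant $C$, depending only on $r,\Lambda,\theta,\rho,K,\beta,\omega$ and $\bar H$, such that the following holds for $n\ge Ck$. With probability at least
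\[
1-Cp^{r+1}\exp(-20N/800^r)-Cp\exp(-k/C),
\]
the graph $\hat G$ is a subgraph of $\G^*$ and contains every $(\Lambda,\theta)$-visible edge.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The absence of false edges does not depend on the true edges being visible. If they all are, then $\hat G=\G^*$. For $r=1$, a sufficiently large multiple of $\log p$ extremes per margin is enough. For fixed $p$, the choice $k=n^{0.7}$ of \citet{LCa} gives consistency up to order three.

\subsection{A Matching Lower Bound}

Fix $r\ge2$, $\rho\le1/2$, $\theta\le1$ and $\Lambda\ge16r$. Let $\mathcal M_p$ be the class of models with $p\ge r+2$ observed nodes and order at most $r$, in which every edge of $\G^*$ is $(\Lambda,\theta)$-visible, and which satisfy Assumptions~\ref{a:sem} and~\ref{a:reg} with this $\rho$, $K=r+2$, $\beta=1/2$, $\omega(t)=t$ and $\bar H(x)=\min(1,1/x)$. A \emph{top-$k$ estimator} is any possibly randomized function of the $k$ largest values in each margin and their observation labels. It may use the values themselves as well as their ranks.

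\begin{theorem}[Lower bound]\label{t:lower}
If $n\ge2k$, every top-$k$ estimator $\tilde G$ satisfies
\[
\inf_{\mathcal M_p}\PP(\tilde G=\G^*)\le\exp\Bigl\{-\frac14\Bigl\lfloor\frac p{r+2}\Bigr\rfloor\exp(-2\cdot44^rN)\Bigr\}.
\]
This remains true if there are no latent nodes and the ancestral relation and the tail limit are known.
\end{theorem}

\begin{corollary}[The number of extremes needed]\label{c:thr}
Let $k/n\to0$ and put
\[
k^*=\frac{\Lambda n}{\rho\theta}\Bigl(\frac{\theta\log p}{n}\Bigr)^{1/r}.
\]
\begin{enumerate}
\item[(a)] If $p\to\infty$ and $k\ge1000k^*$, then $\inf_{\mathcal M_p}\PP(\hat G=\G^*)\to1$.
\item[(b)] If $p\to\infty$ and $k\le k^*/100$, then $\inf_{\mathcal M_p}\PP(\tilde G=\G^*)\to0$ for every top-$k$ estimator.
\item[(c)] For fixed $p$, a top-$k$ estimator that is uniformly consistent over $\mathcal M_p$ exists if and only if $k/n^{1-1/r}\to\infty$.
\end{enumerate}
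\end{corollary}

The proofs are in Appendix~\ref{app:lower}. The constants $1000$ and $1/100$ have not been optimized, but they do not depend on $r,\rho,\theta$ or $\Lambda$. Part (a) also holds for any other fixed $K,\beta,\omega$ and $\bar H$.

\section{Conclusion}\label{sec:concl}

Tail asymmetry identifies direct causes for all monotone homogeneous mechanisms once simultaneous shocks are taken into account, and latent variables require no adjustment. The price of not knowing the mechanism is governed by the interaction order. At order one, logarithmically many extremes suffice. At order $r\ge2$, the necessary and sufficient number is proportional to $n^{1-1/r}(\log p)^{1/r}$.

The results have several limits. The algorithm needs an upper bound on the order, and its cost is exponential in that bound. The innovations are assumed to be tail equivalent. The lower bound concerns methods that use only marginal exceedances, so it does not apply to methods that also use values below the threshold. Finally, the constants are large and we report no numerical study. Data-driven choices of $r$, $\Lambda$ and $\theta$ are the natural next step.

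\appendix

\section{Auxiliary Lemmas}

In this appendix Assumptions~\ref{a:sem} and~\ref{a:reg} hold, and limits are uniform over all nodes and all models with the same $\rho,K,\beta,\omega,\bar H$. For a fixed model, Assumption~\ref{a:reg} is no restriction. Choose $t_u$ with $u\bar H(t_u)\to1$ and write $\xi=(X_j/t_u)_{j\in V}$.

\begin{lemma}[Attainable configurations]\label{l:cone}
(a) $(\Psi_j(v))_{j\in V}\in\C$ for every $v\ge0$. In particular, $\xi\ge z$ implies $\xi\ge\Phi(z)$.
(b) For every $z\ge0$ there is $v\ge0$, vanishing on the latent nodes, with $v_j\le z_j/\rho$ and $\Psi_j(v)=\Phi_j(z)$ for all $j\in V$.
\end{lemma}

\begin{proof}
(a) Let $x=(\Psi_j(v))_{j\in V}$. By monotonicity and induction, each latent value $\Psi_h(v)$ is at least the value computed from $x$ with zero innovations. Hence $x_j\ge g_j(x)$. The second claim holds because $\Phi(z)$ is the least element of $\C$ above $z$.

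(b) Proceed in causal order. At $j\in V$, the parents have the values used to define $g_j(\Phi(z))$. If $z_j\le g_j(\Phi(z))$, take $v_j=0$. Otherwise $f_j$ is below $z_j$ at $v_j=0$, and is at least $f_j(0,1)z_j/\rho\ge z_j$ at $v_j=z_j/\rho$. By continuity it equals $z_j$ at some intermediate value.
\end{proof}

For one predictor and no latent nodes, part (a) gives Lemma~8 of \citet{Routh}. The next lemma is a uniform form of the single big jump principle.

\begin{lemma}[Margins]\label{l:marg}
As $x\to\infty$, $\PP(X_j>x)/\bar H(x)\to1$ for $j\in V$.
\end{lemma}

\begin{proof}
A regularly varying function $U$ with index $-a<0$ satisfies $U(\lambda x)/U(x)\to\lambda^{-a}$ uniformly in $\lambda\ge\lambda_0>0$ \citep[Theorem~1.5.2]{BGT}. Apply this to $U(x)=x^\beta\bar H(x)$ and use Assumption~\ref{a:reg}(iii). We get $\PP(c\epsilon_h>x)=\bar H(x)\{c+o(1)c^\beta\}$, uniformly in $0\le c\le2K$. Consequently
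\begin{equation}\label{eq:sum}
\sum_h\PP(c_h\epsilon_h>x)=\bar H(x)\Bigl\{\sum_hc_h+o(1)\Bigr\}\qquad\text{whenever }0\le c_h\le2K\ell_{hj}.
\end{equation}
Assumption~\ref{a:reg}(ii) and homogeneity give $\Psi_j(v)\le K\|v\|_j$, so $b_{hj}\le K\ell_{hj}$. Since $X_j\ge\max_hb_{hj}\epsilon_h$, independence and \eqref{eq:sum} give $\PP(X_j>x)\ge\{1-o(1)\}\bar H(x)$.

For the upper bound fix $\zeta\in(0,1)$. Suppose $X_j>x$ and let $h$ maximize $\ell_{hj}\epsilon_h$. This maximum exceeds $x/K$. If all other weighted innovations are at most $\zeta\ell_{hj}\epsilon_h$, then $X_j\le\{b_{hj}+\omega(\zeta)\ell_{hj}\}\epsilon_h$. Otherwise two of them exceed $\zeta x/K$, which has probability $O(\bar H(x)^2)$ by \eqref{eq:sum}. Thus $\PP(X_j>x)\le\{1+K\omega(\zeta)+o(1)\}\bar H(x)$. Let $\zeta\downarrow0$.
\end{proof}

\begin{lemma}[Simultaneous shocks]\label{l:shock}
Fix $M\ge1$ and $0<\eta\le1/40$. For all large $u$, all $j\in V$ and all $z\in[0,M]^V$ with non-empty support $A$, there are events $E_\mu$, $1\le\mu\le6$, such that:
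\begin{enumerate}
\item[(a)] on $E_\mu$, $\xi\ge\mu z$ and $\xi_j\le e^\eta\mu\{\Phi_j(z)+\eta\}$;
\item[(b)] $\PP(E_\mu)\ge\frac12\{0.15\rho\eta/(Mu)\}^{|A|}$;
\item[(c)] $E_\mu$ and $E_{\mu'}$ are disjoint if $\mu'\ge e^\eta\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=M/\rho$ and choose $\zeta\in(0,1)$ with $D\omega(\zeta/D)\le\eta$. Take $v$ from Lemma~\ref{l:cone}(b), which vanishes outside $A$, and set $v_i'=v_i\vee\zeta\le D$ for $i\in A$. Let $E_\mu$ be the event
\[
\mu v_i'<\epsilon_i/t_u\le e^\eta\mu v_i'\quad(i\in A),\qquad \ell_{hj}\epsilon_h\le\zeta t_u\quad(h\in W\setminus A).
\]
Part (c) is immediate. On $E_\mu$ we have $\epsilon/t_u\ge\mu v$, so $\xi\ge\mu\Phi(z)\ge\mu z$. Extend $v'$ by $v_h'=\epsilon_h/t_u$ for $h\notin A$. Then $\epsilon/t_u\le e^\eta\mu v'$, $\|v'-v\|_j\le\zeta$ and $\|v\|_j,\|v'\|_j\le D$. Hence
\[
\xi_j\le e^\eta\mu\Psi_j(v')\le e^\eta\mu\{\Phi_j(z)+D\omega(\zeta/D)\},
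\]
which proves (a).

The endpoints of the windows lie in the fixed interval $[\zeta,7D]$. So $u$ times the probability of the $i$th window is, up to a uniform $o(1)$,
\[
\frac{1-e^{-\eta}}{\mu v_i'}\ge\frac{0.98\,\eta}{6D}>\frac{0.16\,\rho\eta}{M}.
\]
By \eqref{eq:sum}, the conditions outside $A$ hold with probability at least $1/2$ for large $u$. Independence gives (b).
\end{proof}

\section{Proofs of Theorem~\ref{t:asym} and Proposition~\ref{p:l1} (Tail Asymmetry)}\label{app:asym}

We have $Y_j/u=q_{j,u}(\xi_j)$, where $q_{j,u}(c)=1/\{u\PP(\xi_j>c)\}$. This function is non-decreasing, and $q_{j,u}(c)\to c$ for every $c>0$ by Lemma~\ref{l:marg}.

\begin{proof}[Proof of Theorem~\ref{t:asym}]
(a) Choose $\lambda<1$ with $y<\lambda\Phi_j(z)$. For large $u$, $Y\ge uz$ implies $\xi\ge\lambda z$. Lemma~\ref{l:cone}(a) then gives $\xi_j\ge\lambda\Phi_j(z)$, and so $Y_j>uy$.

(b) Choose $\eta$ so small that $y'=e^\eta\{e^\eta\Phi_j(z)+\eta\}<y$. Apply Lemma~\ref{l:shock} to $e^\eta z$ with $\mu=1$. With probability at least a constant times $u^{-|A|}$, we have $\xi\ge e^\eta z$ and $\xi_j\le y'$. For large $u$, this implies $Y\ge uz$ and $Y_j\le uy$.

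The last assertion follows from \eqref{eq:phi} by induction over $j$ and its ancestors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:l1}]
Here $b_{hj}>0$ exactly when $h$ is $j$ or an ancestor of $j$. The proof of Lemma~\ref{l:marg} applies to $\max(sX_i,tX_j)$ for $s,t>0$, with limit $\sum_h\max(sb_{hi},tb_{hj})$. By inclusion--exclusion,
\[
u\,\PP(Y_i>u/s,\ Y_j>u/t)\to\sum_h\min(sb_{hi},tb_{hj}).
\]
So, given $Z_i>0$, the pair $(Z_i,Z_j)$ converges in law to $(E,E+D)$. Here $E$ is standard exponential and $D$ independently equals $\log(b_{hj}/b_{hi})\in[-\infty,\infty)$ with probability $b_{hi}$. Moreover, $Z_i$ is conditionally standard exponential, and $\PP(Z_j>x\mid Z_i>0)\le e^{-x}$.

Suppose $i$ is an ancestor of $j$. Then $D$ is finite and $\Phi_j(\one_i)>0$. By Theorem~\ref{t:asym}(a), $Z_j$ is bounded below on $\{Z_i>0\}$, uniformly for large $u$. The convergence therefore holds in $L^1$ under a suitable coupling. All predictors are $1$-Lipschitz, so their risks converge uniformly. By independence, the best predictor of $E+D$ from $E$ is $E$ plus a median of $D$. This gives the finite limit.

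In general, the Lipschitz property shows that $R^\star_{j\mid i}(u)$ is within $1$ of $\inf_d\mathbb E[|Z_j-d|\mid Z_i>0]$. The limit above shows that the conditional law of $Z_j/\log u$ asymptotically puts mass at least $1-\pi$ near $0$. Let $x_u$ be the largest $(1-1/u)$-quantile of $X_i$. If $\pi>0$, the event $\{\max_{h:b_{hj}=0}b_{hi}\epsilon_h>x_u\}$ implies $Z_i>0$, has probability $\{\pi+o(1)\}/u$, and is independent of $Y_j$. So the conditional law asymptotically puts mass at least $\pi$ near $-1$. It therefore converges to the two-point law with these masses. Since $Z_j/\log u\ge-1$, it is uniformly integrable. The smallest mean absolute deviation of the limit is $\min(\pi,1-\pi)$.
\end{proof}

\section{Proofs of Theorem~\ref{t:node} and Corollary~\ref{c:glob} (Identifiability)}\label{app:node}

\begin{proof}[Proof of Theorem~\ref{t:node}]
For $x\in\C$ let $J(x)=\{l:x_l>g_l(x)\}$. The recursion \eqref{eq:phi} has a unique solution, so
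\begin{equation}\label{eq:J}
x=\Phi(x_A)\iff J(x)\subseteq A.
\end{equation}
Call $x'\in\C$ \emph{critical} if no other point of $\C$ below $x'$ has the same value of $g_j$. Every $x\in\C$ lies above a critical $x'$ with $g_j(x')=g_j(x)$. To find one, minimize the sum of the coordinates over the compact set $\{x'\in\C:x'\le x,\ g_j(x')=g_j(x)\}$.

Let $x'$ be critical and $j\notin A$. If $\Phi_j(x'_A)=g_j(x')$, then by \eqref{eq:basic} the point $\Phi(x'_A)\le x'$ has the same value of $g_j$ as $x'$. It must equal $x'$. By \eqref{eq:J},
\begin{equation}\label{eq:critical}
\Phi_j(x'_A)=g_j(x')\ \Longrightarrow\ J(x')\subseteq A.
\end{equation}

(a) Let $\pa^*(j)$ be the union of $J(x')$ over all critical $x'$. By \eqref{eq:critical}, every sufficient set contains it. The set of observed proper ancestors of $j$ is sufficient, so $\pa^*(j)$ consists of such ancestors. Conversely, take $x\in\C$, a critical $x'$ as above, and $B=J(x')\subseteq\pa^*(j)$. For every $A\supseteq B$ with $j\notin A$, \eqref{eq:J} and \eqref{eq:basic} give
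\begin{equation}\label{eq:chain}
g_j(x)=g_j(x')=\Phi_j(x'_B)\le\Phi_j(x_B)\le\Phi_j(x_A)\le g_j(x).
\end{equation}
Hence every $A\supseteq\pa^*(j)$ is sufficient.

(b) Apply the definition of the order at $x'$. By \eqref{eq:critical}, $|J(x')|\le r$. By \eqref{eq:chain}, $B=J(x')$ has the required property.

(c) Suppose $i\notin\pa^*(j)$ and $z_j=0$. With $x=\Phi(z)$, part (b) gives $\Phi_j(z)=g_j(x)=\Phi_j(x_B)$ for a set $B$ allowed in \eqref{eq:crit}. So \eqref{eq:crit} fails. Now suppose $i\in\pa^*(j)$. Some $x\in\C$ has $g_j(x)>\Phi_j(x_{V\setminus\{i,j\}})$. Take $z=x_B$ with $B$ from (b). Then $\Phi_j(z)=g_j(x)$ and $\Phi(z)\le x$, so \eqref{eq:crit} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:glob}]
For large $u$, $R_{j\mid A}(u;z,y)$ is determined by the censored law of the variables in $A\cup\{j\}$. By Theorem~\ref{t:asym}, so is $\Phi_j(z)$ when $z_j=0$. For other $z$ we have $\Phi_j(z)=z_j\vee\Phi_j(z_{V\setminus\{j\}})$, since $z_j$ does not affect the ancestors of $j$. Thus the margins of dimension at most $r+1$ determine $\Phi$ on $r$-sparse vectors, and Theorem~\ref{t:node}(c) gives $\G^*$. Every model has order at most $p-1$, which proves the first claim.
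\end{proof}

\section{Proof of Theorem~\ref{t:upper} (Exact Recovery)}\label{app:upper}

Put $u=n/k$. Taking $C$ large makes $u$ as large as the lemmas require.

\paragraph{Ranks.}
Let $y$ range over the finite grid $\{e^{m\eta/2}:m\in\mathbb Z\}\cap[1/2,2T]$. By Lemma~\ref{l:marg}, the binomial count $\#\{s:\xi_j^{(s)}>y\}$ has mean within a factor $e^{\eta/4}$ of $k/y$. By Chernoff's inequality and a union bound, all these counts are within a factor $e^{\eta/2}$ of $k/y$, except with probability $Cpe^{-k/C}$. On this event,
\[
\xi_j^{(s)}>y\ \Rightarrow\ \hat Y_j^{(s)}\ge e^{-\eta/2}y,\qquad
\xi_j^{(s)}\le y\ \Rightarrow\ \hat Y_j^{(s)}<e^{\eta/2}y.
\]
Rounding to the grid and taking contrapositives gives the following for all $s$, $j$ and $c\in[1,T]$.
\begin{quote}
(R) If one of $\hat Y_j^{(s)}$ and $\xi_j^{(s)}$ is at least $c$, the other is at least $e^{-\eta}c$. If one is at most $c$, the other is at most $e^\eta c$.
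\end{quote}

\paragraph{Witnesses.}
Let $z'\ne0$ be $r$-sparse, with non-zero entries in $\{1,e^\eta,\dots\}\cap[1,3\Lambda]$. Call observation $s$ a \emph{witness} for $(z',j)$ if, for some $\mu\in[2,6]$,
\[
\xi^{(s)}\ge\mu z',\qquad \xi_j^{(s)}\le e^{2\eta}\mu\,\Phi_j^+(z').
\]
Apply Lemma~\ref{l:shock} with $M=3\Lambda$ and $\mu=2e^{m\eta}$ for $0\le m\le\lfloor1/\eta\rfloor$. These events are disjoint. Each produces a witness, because $\Phi_j+\eta\le e^\eta\Phi_j^+$. So an observation is a witness with probability at least
\[
\frac1{2\eta}\Bigl(\frac{\rho\eta}{20\Lambda u}\Bigr)^r=\frac{20N}{800^r\,n}.
\]
There are at most $Cp^{r+1}$ pairs $(z',j)$. All have witnesses, except with probability $Cp^{r+1}\exp(-20N/800^r)$. From now on assume that this event and (R) hold.

\paragraph{Envelope bounds.}
We claim that, for all $j$ and all $r$-sparse $z$,
\begin{align}
\hat\Phi_j(z)&\ge e^{-2\eta}\Phi_j^+(z),\label{eq:lo}\\
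\hat\Phi_j(z)&\le e^{5\eta}\Phi_j^+(z)\quad\text{if }z\in(\{0\}\cup[1,2\Lambda])^V\text{ and }\Phi_j(z)\le3\Lambda.\label{eq:up}
\end{align}
Both are trivial for $z=0$, so let $z$ have support $A\ne\emptyset$.

For \eqref{eq:lo}, take an eligible observation, drop its superscript, and put $\mu=\min_{i\in A}(\hat Y_i\wedge T)/z_i$. By (R), $\xi\ge e^{-\eta}\mu z$ and $\xi_j\le e^\eta(\hat Y_j\vee1)$. Lemma~\ref{l:cone}(a) gives $\xi_j\ge e^{-\eta}\mu\Phi_j(z)$. Hence $(\hat Y_j\vee1)/\mu\ge e^{-2\eta}\Phi_j(z)$, which proves \eqref{eq:lo}.

For \eqref{eq:up}, round the non-zero entries of $z$ up to the grid, obtaining $z\le z'\le e^\eta z$. A witness for $(z',j)$ has $\xi_i\ge\mu z_i\in[2,12\Lambda]$ for $i\in A$, and $\xi_j\le e^{3\eta}\mu\Phi_j^+(z)\in[1,T]$. By (R),
\[
\hat Y_i\wedge T\ge e^{-\eta}\mu z_i\ge1\quad(i\in A),\qquad
\hat Y_j\vee1\le e^{4\eta}\mu\Phi_j^+(z)\le18e^{0.1}\Lambda\le T.
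\]
The witness is therefore eligible, and substituting it in \eqref{eq:est} proves \eqref{eq:up}. Both bounds hold for all $z$ simultaneously, so they apply to data-dependent vectors.

\paragraph{No false edges.}
Let $i\notin\pa^*(j)$, and let $z$ be a retained vector with $z_j=0$. Put $x=\Phi(z)$. By \eqref{eq:lo}, $\hat x\ge e^{-2\eta}x$, so $x_j\le2e^{2\eta}\Lambda\le3\Lambda$. Then \eqref{eq:up} gives $\hat x_j\le e^{5\eta}(x_j\vee1)$. By Theorem~\ref{t:node}(b), $\Phi_j(x_B)=g_j(x)=x_j$ for some $B\subseteq V\setminus\{i,j\}$ with $|B|\le r$. Using \eqref{eq:lo} again,
\[
\hat\Phi_j(\hat x_B)\ge e^{-2\eta}\Phi_j^+(\hat x_B)\ge e^{-4\eta}(x_j\vee1)\ge e^{-9\eta}\hat x_j.
\]
Since $9\eta<\theta/2$, the edge is not selected.

\paragraph{Visible edges.}
Let $x\in\C\cap[1,\Lambda]^V$ satisfy \eqref{eq:vis}. Choose $A\subseteq V\setminus\{j\}$ with $|A|\le r$ and $\Phi_j(x_A)=g_j(x)$. By \eqref{eq:vis}, $i\in A$. Round the non-zero entries of $x_A$ down to the grid, obtaining $e^{-\eta}x_A\le z\le x_A$. Then $\Phi^+(z)\le x$, so \eqref{eq:up} gives $\hat x\le e^{5\eta}x$. All entries of $\hat x$ lie in $[1,2\Lambda]$, and $z$ is retained. By \eqref{eq:lo}, $\hat x_j\ge e^{-3\eta}g_j(x)$.

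Let $B\subseteq V\setminus\{i,j\}$ with $|B|\le r$. Since $\Phi_j(\hat x_B)\le e^{5\eta}\Phi_j(x_B)\le2\Lambda$, the bound \eqref{eq:up} applies, and
\[
\hat\Phi_j(\hat x_B)\le e^{10\eta}\Phi_j^+(x_{V\setminus\{i,j\}})\le e^{10\eta-\theta}g_j(x)\le e^{13\eta-\theta}\hat x_j.
\]
Since $\theta-13\eta>\theta/2$, the edge is selected. \qed

\section{Proofs of Theorem~\ref{t:lower} and Corollary~\ref{c:thr} (Optimality)}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
\emph{Two blocks.}
Take nodes $0,1,\dots,r$ and $j=r+1$, with independent unit Pareto innovations. Put $a=4/\Lambda$ and $c=1-ae^\theta(1-\rho)-ra\rho$. Since $\Lambda\ge16r\ge32$, we have $ae^\theta\le1$ and $c\ge1/2$. Let $X_0=\epsilon_0$ and $X_l=\max\{(1-\rho)X_0,\rho\epsilon_l\}$ for $1\le l\le r$. The two versions of the last node are
\begin{align*}
X_j^P&=\max\bigl\{a\max_lX_l,\ ae^\theta(1-\rho)X_0,\ c\epsilon_j\bigr\},\\
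X_j^Q&=\max\bigl\{a\max_lX_l,\ ae^\theta\min_lX_l,\ c\epsilon_j\bigr\},
\end{align*}
where $l$ ranges over $1,\dots,r$. Because $r\ge2$, the blocks have the same coefficients $b_{hi}$, and hence the same tail limit and ancestral relation. Both are on the standard scale and have order at most $r$. Each $\Psi_i$ is $1$-Lipschitz in the maximum norm of the $r+2$ innovations, so Assumption~\ref{a:reg} holds with the stated constants.

The vector $\one$ lies in $\C$ for both blocks. The following points of $\C\cap[1,\Lambda]^{r+2}$ show that all edges are visible.
\begin{itemize}
\item For $0\to l$, take $x=\Lambda\one$. Then $g_l(x)=(1-\rho)\Lambda\ge e^\theta$, and the envelope without nodes $0$ and $l$ is zero.
\item For $l\to j$, take $x_l=x_j=\Lambda$ and all other entries equal to one. Then $g_j(x)\ge4\ge e^\theta$, and the envelope without $l$ and $j$ is at most one.
\item For $0\to j$ in $P$, take $x_0=x_j=\Lambda$ and every $x_l=(1-\rho)\Lambda$. Then $g_j(x)=4e^\theta(1-\rho)$, and the envelope without $0$ and $j$ is $4(1-\rho)\ge1$.
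\end{itemize}
Block $Q$ has no edge $0\to j$, so the two graphs differ.

\emph{Coupling.}
Use the same innovations in both blocks and put $u=n/k\ge2$. Since $\min_lX_l=\max\{(1-\rho)X_0,\rho\min_l\epsilon_l\}$,
\[
X_j^Q=\max\bigl\{X_j^P,\ ae^\theta\rho\min_l\epsilon_l\bigr\},\qquad X_j^P\ge a\rho\max_l\epsilon_l.
\]
Call an observation \emph{revealing} if $\max_l\epsilon_l<e^\theta\min_l\epsilon_l$ and $\min_l\epsilon_l>m_0=u/(4ae^\theta\rho)$. In any other observation, $X_j^P$ and $X_j^Q$ are either equal or both at most $u/4$. Since $m_0\ge\Lambda u/(44\rho)>2$, an observation is revealing with probability
\[
q\le r\int_{m_0}^\infty m^{-2}(\theta/m)^{r-1}\,dm=\theta^{r-1}m_0^{-r}\le\min\{1/4,\ 44^rN/n\}.
\]
So no observation is revealing with probability $(1-q)^n\ge\exp(-2\cdot44^rN)$.

Independently, the number of observations with $\epsilon_j>u/2$ is binomial with mean $2k$. By Chebyshev's inequality, it is less than $k$ with probability at most $2k/(k+1)^2\le1/2$. Each such observation has $X_j^P>u/4$. If there are at least $k$ of them and no observation is revealing, the top-$k$ data of the two blocks coincide. Their laws are therefore at total variation distance at most $1-\delta$, where $\delta=\frac12\exp(-2\cdot44^rN)$.

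\emph{Many blocks.}
Take $L=\lfloor p/(r+2)\rfloor$ independent blocks, and let the remaining nodes be isolated unit Pareto variables. Choose $P$ or $Q$ uniformly and independently for each block. Every resulting model belongs to $\mathcal M_p$, since the configurations above can be extended by ones. The posterior factorizes over the blocks, and the best rule for a single block is correct with probability at most $1-\delta/2$. The average probability of recovering $\G^*$ is thus at most $(1-\delta/2)^L\le e^{-L\delta/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:thr}]
By \eqref{eq:N}, $N=(k/k^*)^r\log p$. Also $N\le k^2/n$, because $r\ge2$.

In (a), $20N/800^r\ge20(5/4)^r\log p\ge(r+2)\log p$ and $k\ge(n/k)\log p$. Both error terms in Theorem~\ref{t:upper} tend to zero. In (b), $2\cdot44^rN\le2(0.44)^2\log p\le\frac12\log p$, so the bound in Theorem~\ref{t:lower} tends to zero. In (c), the condition is equivalent to $N\to\infty$. It is sufficient by Theorem~\ref{t:upper}. If it fails, Theorem~\ref{t:lower} keeps the worst-case probability of recovery away from one along a subsequence.
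\end{proof}

\end{document}
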